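# Limits of Communication-Efficient Federated Non-Linear Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning aims to give $N$ clients the accuracy of pooled data while transmitting much less than the data. Li, Liu and Wang (2023) pursue this goal for smooth non-linear bandit models with $d$ parameters. They combine a distributed regression oracle with statistics linearized at one shared model, under local strong convexity. In this paper, we determine how far these two ingredients can be pushed, with lower bounds against all interactive protocols. Under smoothness alone, their oracle guarantee on $n$ samples of $d_x$ bits costs $\tilde\Theta(\min\{Nn^{d/4},nd_x\})$ bits. For two-armed bandits with random contexts and a long horizon $T$, regret $\tilde O(\sqrt{NT})$ costs $\tilde O(N)$ bits if the loss grows quadratically. Under quartic growth it costs $\tilde\Theta(\min\{N(NT)^{d/8},NTd_x\})$ bits, so eight parameters already force nearly linear communication. We also give the full trade-off between regret and communication, and a lower bound for sigmoid networks. The main tool is a communication bound for identifying a weak signal among hypotheses that have only limited independence.

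## 1 Introduction

In federated bandit optimization, $N$ clients interact with one unknown function for $T$ rounds and coordinate through a server. Working alone, they incur regret of order $N\sqrt T$. Pooling their data reduces this to $\sqrt{NT}$. For linear, generalized linear and kernel models, the pooled rate is attainable with sub-linear communication, even when the available actions change over time (Wang et al., 2020; Li and Wang, 2022; Li et al., 2022).

Li, Liu and Wang (2023), henceforth LLW, treat general twice differentiable models on a fixed decision set. Their algorithm Fed-GO-UCB first fits a model to uniformly sampled points with a distributed regression oracle. All clients then linearize at this shared model, which we call an *anchor*. The stated regret is $\tilde O(\sqrt{NT})$, and the stated communication is $\tilde O(N^{1.5}\sqrt T)$ scalars, dominated by the oracle.

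However, this guarantee needs the population loss to be locally strongly convex, which fails for a network with a redundant unit. It is natural to hope that the condition can be relaxed. LLW's risk bound for the oracle does not use it, and centralized contextual bandits with finitely many arms do not need it either (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022).

We show that in both problems the growth of the loss controls the communication cost. Let $K$ be the number of anchors needed to linearize the model over the parameters that affordable exploration cannot rule out. In the worst case, a contributing client can do no better than to send statistics at all $K$ anchors or to send its raw data.

**Technical novelties.** Our hard instance hides a weak signal in one of $M$ sign functions of the input. Making these signs independent would require inputs of length $M$, so we work with limited independence. Their likelihood ratios then form a vector with heavy tails. We stop this vector martingale when its matrix quadratic variation becomes large. Stopping barely changes the hypotheses, and it leaves a sub-Gaussian vector. The variance proxy has two terms, which correspond to the two protocols above.

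**Contributions.**

1. We determine, up to logarithms, the minimax risk of the regression oracle under a bit budget. The rate is nonparametric although the model has finitely many parameters (Theorem 1).
2. We determine the trade-off between regret and communication with random contexts (Theorem 2 and Corollary 3).
3. With contexts, even under all of LLW's assumptions, a factor $\mu^{-1/2}$ in the regret can be removed only with communication exponential in $d$ or nearly linear in $T$. Here $\mu$ is the strong convexity parameter (Theorem 4).
4. We prove a lower bound for two-layer sigmoid networks, the model class in LLW's experiments (Theorem 5).

The oracle results concern independent uniform samples, as in LLW's Phase I. The bandit results add contexts to their model. We claim no lower bound for a fixed decision set whose points can be queried at will.

## 2 Related Work

**Federated bandits.** LLW build on the centralized algorithm of Liu and Wang (2023). For linear models with stochastic contexts, Amani et al. (2023) show that $\tilde\Theta(dN)$ communication is necessary and sufficient. Shi et al. (2024) combine inverse gap weighting with a generic federated regression routine. Our upper bound follows that design, with the analysis of Simchi-Levi and Xu (2022) and LLW's statistics computed at many anchors. We know of no earlier communication lower bound that is polynomial in $T$ for a smooth model with a fixed number of parameters.

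**Distributed estimation.** Duchi et al. (2014) and Acharya et al. (2019) study linear prediction under bit budgets. Sharifnassab et al. (2019, 2021) find a curse of parameter dimension for one-shot protocols with general losses. Ours holds for realizable least squares with unlimited interaction.

The closest techniques come from the hide-and-seek problem of Shamir (2014). For fully independent signs, our Lemma 6 is essentially the sparse mean estimation bound of Braverman et al. (2016). Dagan and Shamir (2018) allow dependence, under a condition on higher-order correlations, whereas Lemma 6 needs only pairwise independence. Both papers truncate likelihood ratios. Combining sub-Gaussian scores with the product structure of transcripts follows Barnes et al. (2020).

## 3 Preliminaries

Let $\mathcal X=\{0,1\}^{d_x}$, with bits read as signs when convenient, and let $\mathcal W=[0,1]^d$. The class $\{f_w:w\in\mathcal W\}$ is known, and we write $f_x(w)=f_w(x)$. Evaluating $x$ returns $f(x)$ plus independent, centered, 1-sub-Gaussian noise. Our lower bounds use standard Gaussian noise. Put $\|g\|_q^2=\mathbb E_{x\sim q}g(x)^2$, and let $\mathcal U$ be the uniform distribution.

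**Regression oracle.** Each client holds $m$ evaluations at independent uniform points, and $n=Nm$. An oracle has *risk* $\varrho$ if, for every true parameter, the server's output satisfies $\|\hat f-f\|_{\mathcal U}^2\le\varrho$ with probability at least $0.9$. LLW (Section 5.1) obtain risk $\tilde O(d/n)$.

**Contextual bandit.** Write $x=(\xi,a)$, where the last bit $a\in\{\pm1\}$ is the arm. The clients take turns for $T$ rounds. The acting client privately sees a fresh uniform context $\xi_t$ and chooses $a_t$. Here $m=T$ and $n=NT$. The *regret* is the maximum over true parameters of
$$\mathbb E\sum_{t=1}^n\big[\max_a f(\xi_t,a)-f(\xi_t,a_t)\big].$$

**Communication.** All parties share random coins. Just before and after each evaluation, any client may contact the server. The server may send messages and ask questions, and each answer takes at least one bit. The *cost* $B$ is the worst-case number of bits sent by the clients. Server messages are free in our lower bounds and total $\tilde O(N)$ bits in our algorithms.

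**Assumption 1 (Realizability).** $f=f_{w^\star}$ for some $w^\star\in\mathcal W$.

**Assumption 2 (Smoothness).** $|f_x(w)|$, $\|\nabla f_x(w)\|_2$ and $\|\nabla^2f_x(w)\|_{\rm op}$ are at most 1 for all $x,w$.

**Assumption 3 (Growth).** For some $\mu\ge0$ and $p\ge2$, all $w,w'\in\mathcal W$ satisfy
$$\|f_w-f_{w'}\|_{\mathcal U}^2\ge\tfrac\mu2\|w-w'\|_2^p.$$

The first two assumptions are LLW's with unit constants. Their growth condition corresponds to $p=2$, and $\mu=0$ imposes no condition.

Exponents $2<p<4$ give nothing new. For a unit vector $v$ and $t\le1/2$, the cube contains a segment of length $t$ in direction $v$ within distance $2t$ of any $w$. Hence
$$\sqrt{\mu/2}\,t^{p/2}\le t\,\|\langle\nabla f_\cdot(w),v\rangle\|_{\mathcal U}+2t^2.$$
For $\mu>0$, a small fixed $t$ bounds this directional derivative away from zero. Taylor's theorem then gives quadratic growth for close pairs, and Assumption 3 gives it for distant pairs.

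Put $\iota=\log(100n^3)$. Except in Theorem 5 and Lemma 6, we assume $8(d+\iota)\le d_x\le n$. Constants $C,c$ are universal unless subscripted. Tildes hide powers of $\iota$ and dependence on $d$ and $p$. A lower bound means that some class satisfying the assumptions forces the stated cost. That class may depend on $N$, $m$ and the target accuracy.

## 4 Methodology

### 4.1 The Hard Instance

Fix $p=2$ or $p\ge4$, a signal level $\epsilon\in(0,1]$ and a radius $r\le1/2$. Suppose that
$$K:=\big(r/(5\sqrt\epsilon)\big)^d\ge2,\qquad\text{and put}\quad M=\min\{\lfloor K\rfloor,md_x\}.$$
Let $w_0$ be the center of $\mathcal W$. By a volume argument, the ball of radius $r$ about $w_0$ contains points $w_1,\dots,w_M$ at mutual distance at least $5\sqrt\epsilon$.

Split the context as $\xi=(b,s,\omega)$, with $b\in\{0,1\}$ and $s\in\{\pm1\}^d$. Let $u=\lceil\log_2M\rceil$ and
$$\ell=\lfloor(d_x-d-2)/(2u)\rfloor\ge d_x/(8\iota).$$
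Read the first $2\ell u$ bits of $\omega$ as a polynomial of degree below $2\ell$ over $\mathbb F_{2^u}$. Let $\chi_j(\omega)\in\{\pm1\}$ be the first bit of its value at the $j$-th field element. These signs are uniform and $2\ell$-wise independent.

With $\psi(v)=(1-\|v\|_2^2)_+^3$ and $\phi(t)=t(t^2+r^2)^{(p-2)/4}$, define
$$
f_x(w)=\begin{cases}
a\,\epsilon\sum_{j=1}^M\psi\big((w-w_j)/\sqrt{6\epsilon}\big)\chi_j(\omega),& b=0,\\
0,& b=1,\ a=+1,\\
-\frac12+\alpha\sum_{i=1}^ds_i\,\phi\big((w-w_0)_i\big),& b=1,\ a=-1.
\end{cases}\tag{1}
$$
The slope $\alpha$ is chosen in Lemma 7. If $w^\star=w_j$ and $b=0$, the best arm is $\chi_j(\omega)$ and a mistake costs $2\epsilon$. We call the last case of (1) a *probe*. Probes supply the growth condition, but each incurs constant regret.

### 4.2 The Multi-Anchor Algorithm

**Algorithm 1 (Multi-anchor oracle).** The inputs are a set $\mathcal V\subseteq\mathcal W$ and a spacing $h$.

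1. Take a maximal $h$-separated subset of $\mathcal V$ as the anchors.
2. For each anchor $\bar w$, each reporting client sends the rounded coefficients of the quadratic $v\mapsto\sum_{(x,y)}(y-f_x(\bar w)-\langle\nabla f_x(\bar w),v\rangle)^2$.
3. The server minimizes the summed loss over a $1/n$-net of $\mathcal V$, evaluating each $w$ at its nearest anchor with $v=w-\bar w$.

If it is cheaper, the clients instead send their samples with rounded labels, and the server runs least squares over the net.

**Algorithm 2 (Multi-anchor bandit).** The input is the number $S$ of reporting clients. Put $T_0=\lceil N\sqrt{T/S}\rceil$.

*Phase I ($T_0$ rounds).*

1. Client 1 plays uniformly. Every other client runs Phase II alone, with $S=1$ and $\mathcal V=\mathcal W$.
2. Client 1 announces its least-squares estimate $\hat w_0$.
3. Let $\mathcal V$ be the points of $\mathcal W$ within distance $r_0=\min\{\sqrt d,(Cd\iota/(\mu T_0))^{1/p}\}$ of $\hat w_0$.

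*Phase II (epochs $k=1,2,\dots$ of $2^k$ rounds).* Put $e_{k+1}=\sqrt{Cd\iota/(S2^k)}$, $e_1=\max\{1,e_2\}$ and $\hat f_1=0$.

1. Every client plays the arm that $\hat f_k$ ranks lower with probability $1/(2+\hat\Delta/(2e_k))$, where $\hat\Delta$ is the predicted gap. Otherwise it plays the other arm.
2. The first $S$ clients run Algorithm 1 on this epoch's data with $h=(ST)^{-1/4}$. The server broadcasts the resulting model $\hat f_{k+1}$.

We do not restrict computation.

### 4.3 Theoretical Results

**Theorem 1 (Regression oracle).**

(a) Let $\mu=0$ and $B\ge C_d\iota$. The best risk attainable on every class with $B$ bits is
$$\tilde\Theta\Big(\frac1{Nm}+\min\Big\{\frac1m,\ \frac{d_x}B,\ (mB)^{-4/(4+d)}\Big\}\Big).$$
One message per client attains it.

(b) Treat $\mu>0$ as a sufficiently small constant. Risk $\tilde O(1/n)$ is attainable with
$$\tilde O\big(\min\{Nn^{d(1/4-1/p)_+},\ nd_x\}\big)$$
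bits. For $p>4$ this cost is also necessary up to logarithms, once $N$ exceeds a sufficiently large power of $\iota$.

LLW use $n=\sqrt{NT}$ samples. For $d\ge4$ and such $N$, part (a) shows that their risk guarantee costs $\tilde\Omega(\sqrt{NT})$ bits under smoothness alone, whichever optimizer is used.

For bandits, we index the target regret by the speed-up $S\in[1,N]$:
$$R_S=N\sqrt{T/S},\qquad K_S=(ST)^{d/4}\min\{1,(\mu R_S)^{-d/p}\}.$$

**Theorem 2 (Regret and communication).** Let $T\ge N^3$.

(a) For integer $S$, Algorithm 2 has regret at most $C\sqrt{d\iota}\,R_S$ and cost $\tilde O(S\min\{1+K_S,Td_x\})$.

(b) Let $p=2$ or $p\ge4$, and $0\le\mu\le c_{d,p}$. If $S\ge C\iota^2$ and $K_S\ge C_{d,p}$, then regret at most $R_S$ requires
$$B+1\ge c_{d,p}\,\iota^{-5}\,S\min\{K_S,Td_x\}.$$

Taking $S=N$ in (a) and $S=N/\mathrm{polylog}(n)$ in (b) gives the cost of the pooled rate.

**Corollary 3.** Let $T\ge N^3$, and let $N$ exceed a sufficiently large power of $\iota$. With $\mu$ a small positive constant in the first two rows, regret $\tilde O(\sqrt{NT})$ has the following cost.

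| Growth | Bits |
|---|---|
| $2\le p<4$ | $\tilde O(N)$ |
| $p\ge4$ | $\tilde\Theta(\min\{N(NT)^{d(p-2)/(4p)},\ NTd_x\})$ |
| none ($\mu=0$) | $\tilde\Theta(\min\{N(NT)^{d/4},\ NTd_x\})$ |

Under quartic growth the cost is $\tilde\Theta(N^{1.5}\sqrt T)$ at $d=4$ and $\tilde\Omega(NT)$ for $d\ge8$.

**Theorem 4 (Strongly convex loss).** Let $p=2$, $0<\mu\le1/(8d^2)$, $N\ge Cd\iota^2/\mu$ and $T\ge N^3$. A single anchor gives regret at most $Cd\iota\sqrt{NT/\mu}$ with at most $CNd^2\iota^2$ bits. In contrast, regret at most $\sqrt{NT/(d\mu)}/1500$ requires
$$B+1\ge c\,\iota^{-5}d\mu N\min\{2^d,Td_x\}.$$
The hard class has a globally strongly convex population loss, which also satisfies LLW's self-concordance and dissipativity conditions.

With unlimited communication the regret is at most $C\sqrt{d\iota NT}$. The factor $\mu^{-1/2}$ is therefore a price of communication efficiency.

**Theorem 5 (Sigmoid networks).** Consider two-layer networks with $k\ge2$ logistic units, all weights and biases in $[-1,1]$, and $d_x\ge2k$. Let $C\iota^2\le S\le N$ and $m\ge C_k\iota$. Any oracle with risk $1/(Sm)$, and any bandit protocol with regret at most $R_S$, satisfies
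$$B+1\ge c\,\iota^{-4}S\min\Big\{\binom{d_x-1}{2k-2},\ m\Big\}.$$

These networks have only $O(kd_x)$ parameters.

## 5 Proof Overview

This section states the four lemmas behind the theorems. Appendix B collects standard tools, and Appendix C gives the proofs.

### 5.1 Lower Bounds: Identification and Reduction

**Lemma 6 (Identification).** Let $2\le M\le n^2$ and $\ell\ge1$, and let $\chi_1(\omega),\dots,\chi_M(\omega)$ be $2\ell$-wise independent uniform signs. Under hypothesis $j$, each of $N$ clients holds $m$ independent pairs $(\omega,y)$ with $y\sim\mathcal N(\epsilon\chi_j(\omega),1)$, where $m\epsilon^2\le1/(450\iota^2)$. Suppose a protocol has at most $e^H$ transcripts for each value of its coins. If it outputs $j$ with probability at least $3/4$ under every $j$, then
$$H\ge\frac c{\iota^3\epsilon^2}\min\Big\{\frac Mm,\ \ell\Big\}.$$

On the class (1), an accurate estimate identifies $j$, and so do the actions of a client with low regret. For small $r$, the affordable probes are too few to help.

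**Lemma 7 (Reduction).** For $\mu\le c_{d,p}$, there is an $\alpha$ for which (1) satisfies Assumptions 2 and 3. There is also a constant $\kappa=\kappa_{d,p}$ with the following property. Suppose $m\epsilon^2\le1/(450\iota^2)$, and one of these holds:

1. $\kappa\mu r^pn\le1/25$, and an oracle has risk at most $\epsilon^2/5$.
2. $\kappa\mu r^pn\epsilon\le1$, $T\ge200\iota$, and a bandit protocol has regret at most $n\epsilon/100$.

Then
$$B+1\ge\frac c{\iota^5\epsilon^2}\min\Big\{\frac Km,\ d_x\Big\}.\tag{2}$$
For $p=2$, it suffices that $\mu\le1/(8d^2)$, and $\kappa=2d$.

### 5.2 Upper Bounds: Regression and Exploration

**Lemma 8 (Multi-anchor oracle).** Suppose $w^\star\in\mathcal V$, the set $\mathcal V$ lies in a ball of radius $r$, and $h\le1$. Let $S$ clients hold $n'\le n$ independent samples from any input distribution $q$. Algorithm 1 costs at most $C\min\{Sd^2\iota(1+2r/h)^d,\ n'd_x\}$ bits. With probability at least $1-n^{-2}$,
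$$\|f_{\hat w}-f\|_q^2\le C(h^4+d\iota/n').$$
The term $h^4$ is absent for least squares on the samples themselves.

**Lemma 9 (Exploration, after Simchi-Levi and Xu, 2022).** Let $q_k$ be the input distribution in epoch $k$. If $\|\hat f_{i+1}-f\|_{q_i}\le e_{i+1}$ for all $i<k$, then each evaluation in epoch $k$ has expected regret at most $8e_k$.

## 6 Conclusions and Future Work

When clients cannot choose their inputs, linearized statistics are an optimal summary in the worst case, unless the raw data are shorter. The number of anchors sets the cost. For contextual bandits it is polylogarithmic in the horizon under quadratic growth and polynomial under quartic or weaker growth.

We have not determined the bandit trade-off for $T<N^3$, where localizing the parameter may itself need substantial communication. We also give no matching upper bound for Theorem 5.

## References

- J. Acharya, C. De Sa, D. Foster and K. Sridharan. Distributed learning with sublinear communication. *ICML*, 2019.
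- S. Amani, T. Lattimore, A. György and L. Yang. Distributed contextual linear bandits with minimax optimal communication cost. *ICML*, 2023.
- L. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.
- J. Duchi, M. Jordan, M. Wainwright and Y. Zhang. Optimality guarantees for distributed statistical estimation. arXiv:1405.0782, 2014.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- C. Li, C. Liu and Y.-X. Wang. Communication-efficient federated non-linear bandit optimization. arXiv:2311.01695, 2023.
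- C. Li and H. Wang. Communication efficient federated learning for generalized linear bandits. *NeurIPS*, 2022.
- C. Li, H. Wang, M. Wang and H. Wang. Communication efficient distributed learning for kernelized contextual bandits. *NeurIPS*, 2022.
- C. Liu and Y.-X. Wang. Global optimization with parametric function approximation. *ICML*, 2023.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- A. Sharifnassab, S. Salehkaleybar and S. J. Golestani. Order optimal one-shot distributed learning. arXiv:1911.00731, 2019.
- A. Sharifnassab, S. Salehkaleybar and S. J. Golestani. Order optimal bounds for one-shot federated learning over non-convex loss functions. arXiv preprint, 2021.
- C. Shi, R. Zhou, K. Yang and C. Shen. Harnessing the power of federated learning in federated contextual bandits. *TMLR*, 2024.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.
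- J. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 2011.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wang, J. Hu, X. Chen and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*, 2020.

## Appendix A. Notation Table

| Symbol | Meaning |
|---|---|
| $N,\ m,\ n$ | clients, samples per client, total samples |
| $d,\ d_x$ | parameter dimension, input length |
| $\mu,\ p$ | growth constant and exponent |
| $B,\ S$ | bits sent by clients, speed-up |
| $\epsilon,\ r,\ M$ | signal level, radius and number of hypotheses in (1) |
| $2\ell$ | order of independence of the signs $\chi_j$ |
| $\iota$ | $\log(100n^3)$ |
| $\odot$ | entrywise product |

## Appendix B. Auxiliary Lemmas

**Lemma 10 (Tropp, 2011).** Let $X_1,\dots,X_m$ be symmetric $M\times M$ martingale differences. Suppose that, almost surely, $\lambda_{\max}(X_t)\le R$ and $\|\sum_t\mathbb E_{t-1}X_t^2\|_{\rm op}\le\sigma^2$. Then for $\tau\ge0$,
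$$\Pr\Big[\lambda_{\max}\Big(\sum_tX_t\Big)\ge\tau\Big]\le M\exp\Big(-\frac{\tau^2/2}{\sigma^2+R\tau/3}\Big).$$

**Lemma 11 (Sub-Gaussian variables).**

(a) If $\mathbb EX=0$ and $\mathbb Ee^{X^2/\sigma^2}\le2$, then $\mathbb Ee^{\lambda X}\le e^{C\lambda^2\sigma^2}$ for all real $\lambda$.

(b) If $\mathbb Ee^{\langle v,Y\rangle}\le e^{V\|v\|_2^2/2}$ for all $v$, then $\|\mathbb E[Y\mid A]\|_2^2\le2V\log(1/\Pr A)$ for every event $A$ of positive probability.

*Proof.* Part (a) is in Vershynin (2018, Proposition 2.5.2). For (b), Jensen's inequality gives
$$\langle v,\mathbb E[Y\mid A]\rangle\le V\|v\|_2^2/2+\log(1/\Pr A).$$
Take $v=\mathbb E[Y\mid A]/V$. ∎

**Lemma 12 (Least squares).** Let $\mathcal G$ be a finite class with $|g-f|\le3$ for all $g\in\mathcal G$. Let $\hat g$ minimize the sum of squared errors on $n'$ independent samples from $q$, up to an additive 2. With probability at least $1-\delta$,
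$$\|\hat g-f\|_q^2\le C\Big(\min_{g\in\mathcal G}\|g-f\|_q^2+\frac{\log(2|\mathcal G|/\delta)}{n'}\Big).$$

*Proof.* Put $\Delta=g-f$. With noise $\eta$, one sample has excess loss $X=\Delta^2-2\eta\Delta$. Thus $\mathbb Ee^{\pm X/20}\le\mathbb E\exp((\pm\frac1{20}+\frac1{200})\Delta^2)$. Using $e^{-t}\le1-t/2$ and $e^t\le1+2t$ on $[0,1]$, we get
$$\mathbb Ee^{-X/20}\le e^{-\|\Delta\|_q^2/50},\qquad \mathbb Ee^{X/20}\le e^{\|\Delta\|_q^2/9}.$$
Apply Chernoff's bound to the lower tail for every $g$ and to the upper tail for the best $g$. Comparing the two empirical losses proves the claim. ∎

## Appendix C. Complete Proofs

### C.1 Proof of Lemma 6

**Step 1: Reduction to binary labels.** Put $\beta=3\epsilon\sqrt\iota$, so that $m\beta^2\le1/(50\iota)$. Suppose the clients instead hold labels $z\in\{\pm1\}$ with $\mathbb E[z\mid\omega]=\beta\chi_j(\omega)$.

For $y\sim\mathcal N(\epsilon\chi,1)$ with $\chi=\pm1$, the law of $|y|$ does not depend on $\chi$. Given $|y|$, the sign of $y$ has mean $\chi\tanh(\epsilon|y|)$. A client can therefore draw $|y|$, draw a sign $\zeta$ of mean $\min\{1,\tanh(\epsilon|y|)/\beta\}$, and use $\zeta z|y|$ as its Gaussian label.

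This simulation is exact unless some $|y|$ exceeds $3\sqrt\iota$, which has probability at most $2ne^{-2\iota}\le0.02$. We obtain a protocol for binary labels with success probability at least $0.73$.

**Step 2: Stopping the likelihood ratios.** Consider one client's data $(\omega_t,z_t)_{t\le m}$, with law $P_j$ under hypothesis $j$. Under the reference law $P_0$, the labels are uniform and independent of everything else. All expectations below are under $P_0$.

Define vectors in $\mathbb R^M$ by $Z_0=\mathbf 1$ and
$$D_t=Z_{t-1}\odot\chi(\omega_t),\qquad Z_t=Z_{t-1}+\beta z_tD_t.$$
Then $Z_{m,j}=dP_j/dP_0$. Put $\Gamma=6(M+m)\iota$. Let $\theta$ be the first time $t$ at which
$$\|Z_t-\mathbf 1\|_\infty>\tfrac14\quad\text{or}\quad\Big\|\sum_{i\le t}D_iD_i^\top\Big\|_{\rm op}>\Gamma,$$
and let $\theta=m$ if there is no such time. Reset $D_t=0$ for $t>\theta$, and put
$$Y=Z_\theta-\mathbf 1=\beta\sum_{t\le m}z_tD_t.$$
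Every entry of $D_t$ is at most $5/4$ in absolute value. Hence, surely,
$$\|Y\|_\infty\le\tfrac12,\qquad\Big\|\sum_tD_tD_t^\top\Big\|_{\rm op}\le\Gamma+2M\le2\Gamma.\tag{3}$$

Early stopping is rare. Azuma's inequality gives
$$P_0(\|Y\|_\infty>1/4)\le2Me^{-1/(50m\beta^2)}\le2Me^{-\iota}.$$
Pairwise independence gives $\mathbb E_{t-1}D_tD_t^\top\preceq2I$. Apply Lemma 10 to $D_tD_t^\top-\mathbb E_{t-1}D_tD_t^\top$, with $R=2M$, $\sigma^2=4Mm$ and $\tau=4(M+m)\iota$. The second stopping condition then has probability at most $Me^{-\iota}$. Thus $P_0(\theta<m)\le0.03/N$.

Since $\mathbb EY=0$, the function $1+Y_j$ is the density of a law $Q_j$ with respect to $P_0$. It equals the density of $P_j$ on $\{\theta=m\}$. Therefore
$$\mathrm{TV}(P_j^{\otimes N},Q_j^{\otimes N})\le N\,Q_j(\theta<m)\le\tfrac32N\,P_0(\theta<m)\le0.045.$$
The protocol succeeds with probability at least $0.685$ under each $Q_j^{\otimes N}$.

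**Step 3: The stopped vector is sub-Gaussian.** We show that $Y$ satisfies the hypothesis of Lemma 11(b) with
$$V=C\beta^2\iota^2(m+M/\ell).\tag{4}$$
Fix a unit vector $v$. Put $g_t=\langle v,D_t\rangle$ and $G=\sum_tz_tg_t$, so that $\langle v,Y\rangle=\beta G$. By (3), $\sum_tg_t^2\le2\Gamma$.

Each $z_t$ is uniform given the past and $\omega_t$, so $\mathbb E\exp(\lambda G-\frac{\lambda^2}2\sum_tg_t^2)\le1$. Thus $\mathbb Ee^{\lambda G}\le e^{\lambda^2\Gamma}$, which proves (4) when $\ell\le2\iota$.

Now let $\ell>2\iota$. Given the past, $g_t$ is a linear form in $\chi(\omega_t)$ whose squared coefficients sum to at most 2. Its moments up to order $2\ell$ agree with those for independent signs. Hence
$$\mathbb E_{t-1}g_t^{2k}\le2^k(2k-1)!!\le(2k)^k\qquad(1\le k\le\ell).$$
Call $t$ *large* if $g_t^2>2e\ell$. By Markov's inequality, this has conditional probability at most $e^{-\ell}$. Write $G=G'+G''$, where $G''$ collects the large terms.

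Each term of $G'$ is conditionally symmetric, and its $2k$-th moment is at most $(2ek)^k$ for every $k\ge1$. Since $(2k)!\ge k^kk!$, its conditional moment generating function is at most $e^{2e\lambda^2}$. So $\mathbb Ee^{\lambda G'}\le e^{2em\lambda^2}$.

Let $J$ be the number of large times. Then $\mathbb Ee^{\ell J/2}\le(1+e^{-\ell/2})^m\le2$. Cauchy–Schwarz gives $(G'')^2\le2\Gamma J$, and therefore
$$\mathbb E\exp\big(\ell(G'')^2/(4\Gamma)\big)\le2.$$
As $G''$ is centered, Lemma 11(a) gives $\mathbb Ee^{\lambda G''}\le e^{C\lambda^2\Gamma/\ell}$. Combining the bounds for $G'$ and $G''$ by Cauchy–Schwarz proves (4).

**Step 4: Information in the transcript.** Fix the coins. A client's behavior depends only on its own data and the messages it receives. The inputs that produce a transcript $\pi$ therefore form a product set $A_1\times\dots\times A_N$.

Let $\mathbf P$ and $\mathbf Q_j$ be the transcript laws under $P_0^{\otimes N}$ and $Q_j^{\otimes N}$. With $\bar Y_i(\pi)=\mathbb E[Y\mid A_i]$, we have
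$$\frac{\mathbf Q_j(\pi)}{\mathbf P(\pi)}=\prod_{i=1}^N\big(1+\bar Y_{ij}(\pi)\big),\qquad\sum_{i=1}^N\|\bar Y_i(\pi)\|_2^2\le2V\log\frac1{\mathbf P(\pi)},$$
where the inequality is Lemma 11(b).

The vector $\bar Y_i$ is the conditional mean of client $i$'s copy of $Y$ given the transcript, so it has mean zero under $\mathbf P$. Also $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. Hence
$$\sum_{j=1}^M\mathrm{KL}(\mathbf P\,\|\,\mathbf Q_j)\le\mathbb E_{\mathbf P}\sum_i\|\bar Y_i\|_2^2\le2VH.$$
By Pinsker's and Jensen's inequalities, the success probability averaged over $j$ is at most $1/M+\sqrt{VH/M}$. This holds for all coins. Since $M\ge2$, success probability $0.685$ forces $H\ge M/(36V)$. Substituting (4) completes the proof. ∎

### C.2 Proof of Lemma 7

**Step 1: The assumptions hold.** The function $\psi$ is $C^2$, with gradient norm at most 2 and Hessian norm at most 6. The bumps in (1) have disjoint supports, because $2\sqrt6<5$. For $b=0$, this gives
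$$|f_x|\le\epsilon,\qquad\|\nabla f_x\|_2^2\le2\epsilon/3,\qquad\|\nabla^2f_x\|_{\rm op}\le1.\tag{5}$$

For $p=2$, the function $\phi$ is the identity. For $p\ge4$, differentiation gives $|\phi''(t)|\le C_p(t^2+r^2)^{(p-4)/4}$. In both cases $\phi,\phi',\phi''$ are bounded by $C_p$ on $[-1/2,1/2]$.

Moreover, $\phi'(t)\ge|t|^{p/2-1}$, so $|\phi(t)-\phi(t')|\ge c_p|t-t'|^{p/2}$. Probes have mass $1/4$ and the signs $s_i$ are orthonormal. Thus
$$\|f_w-f_{w'}\|_{\mathcal U}^2\ge\frac{\alpha^2}4\sum_i\big(\phi((w-w_0)_i)-\phi((w'-w_0)_i)\big)^2\ge c_{d,p}\,\alpha^2\|w-w'\|_2^p.$$
Taking $\alpha=C_{d,p}\sqrt\mu$ gives Assumption 3. For small $\mu$, Assumption 2 holds and all probe means lie in $[-3/4,-1/4]$.

At each $w_j$, the squared deviation of a probe mean from $-1/2$ is at most $\alpha^2d\,2^{(p-2)/2}r^p=\kappa\mu r^p$, which defines $\kappa$. For $p=2$, take $\alpha=\sqrt{2\mu}$. Then $\mu\le1/(8d^2)$ suffices and $\kappa=2d$.

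**Step 2: A good protocol identifies $j$.** Let $w^\star=w_j$. The functions $f_{w_1},\dots,f_{w_M}$ are at mutual distance at least $\epsilon$. In case 1, the one nearest to $\hat f$ is therefore correct with probability at least $0.9$.

In case 2, choose a client uniformly with the shared coins. At the end, it announces the index $j'$ that minimizes the number of its rounds with $b=0$ and $a\ne\chi_{j'}(\omega)$.

Each mistake costs $2\epsilon$, so this client makes at most $T/200$ mistakes in expectation. With probability at least $0.95$, it makes fewer than $T/10$. By Hoeffding's inequality, except with probability $Me^{-T/200}\le0.05$, every other $\chi_{j'}$ disagrees with $\chi_j$ on at least $T/5$ of its rounds with $b=0$. The announcement is therefore correct with probability at least $0.9$.

**Step 3: Removing the probes' information.** Change every probe mean to $-1/2$. By the chain rule, the KL divergence from the original law of the whole interaction to the new law is at most $\kappa\mu r^p/2$ times the original expected number of probes.

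That number is at most $n$ in case 1. It is at most $n\epsilon/25$ in case 2, since each probe costs at least $1/4$. In both cases the divergence is at most $0.02$. By Pinsker's inequality, the success probability remains at least $0.8$.

**Step 4: Simulation.** Clients holding the data of Lemma 6 can simulate the modified problem. They use one pair $(\omega,y)$ per evaluation and draw $b,s$ from the coins, as well as $a$ in case 1. If $b=0$, the observation is $ay$. If $b=1$, its law does not depend on $j$, so it is also generated from the coins.

Tag each bit sent by a client with its sender, its time slot and an end-of-message flag. These tagged bits determine the transcript, including all silences. Counting the final announcement, there are at most $e^{(B+1)\iota}$ transcripts. Lemma 6 now gives (2), since $\ell\ge d_x/(8\iota)$ and $M\ge\min\{K/2,md_x\}$. ∎

### C.3 Proofs of Lemmas 8 and 9

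**Lemma 8.** There are at most $(1+2r/h)^d$ anchors, and every point of $\mathcal V$ is within $h$ of one. The linearization $\tilde f_w$ at the nearest anchor satisfies $|\tilde f_w-f_w|\le h^2/2$. The net can be chosen with logarithmic size at most $Cd\iota$. It contains a $w$ with $|\tilde f_w-f|\le h^2/2+1/n$.

Clip the labels to $[-n,n]$, which changes none of them except with probability at most $n^{-2}/2$. Rounding each transmitted number to precision $n^{-4}$ then takes $O(\iota)$ bits and changes each total loss by at most 1. A client sends $O(d^2)$ numbers per anchor, or $d_x+O(\iota)$ bits per sample.

Apply Lemma 12 to the functions $\tilde f_w$, with $\delta=n^{-2}/2$, and pass from $\tilde f_{\hat w}$ to $f_{\hat w}$. With raw samples, apply it directly to the functions $f_w$. ∎

**Lemma 9.** For a deterministic policy $\pi$, let $U(\pi)$ and $\rho(\pi)$ be its mean reward and its regret per evaluation. Let $\hat U_k$ and $\hat\rho_k$ be the same quantities under $\hat f_k$. We prove by induction that, for all $\pi$,
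$$|\hat U_k(\pi)-U(\pi)|\le2e_k+\rho(\pi)/4.\tag{6}$$
This holds for $k=1$, since $\hat f_1=0$ and $e_1\ge1$.

Given (6), the maxima of $\hat U_k$ and $U$ differ by at most $2e_k$. Hence
$$|\hat\rho_k(\pi)-\rho(\pi)|\le4e_k+\rho(\pi)/4.\tag{7}$$
By the sampling rule, (7) and $e_{k+1}\le e_k$,
$$\mathbb E_\xi\frac1{q_k(\pi(\xi)\mid\xi)}\le2+\frac{\hat\rho_k(\pi)}{2e_k}\le4+\frac{\rho(\pi)}{e_{k+1}}.$$
Cauchy–Schwarz then gives
$$|\hat U_{k+1}(\pi)-U(\pi)|\le e_{k+1}\sqrt{4+\rho(\pi)/e_{k+1}}\le2e_{k+1}+\rho(\pi)/4,$$
which completes the induction.

The sampling rule is a mixture of deterministic policies whose predicted regret is at most $2e_k$. Averaging (7) over this mixture bounds its true regret by $8e_k$. ∎

### C.4 Proof of Theorem 1

**Part (a).** Let $\varrho$ be the three-term minimum in the statement.

For the upper bound, put $\Lambda=C_d\iota$. If $\Lambda\varrho\ge1/m$, one client sends its own estimate. Otherwise use $S=\min\{N,\lfloor1/(\Lambda m\varrho)\rfloor\}$ clients, with $\mathcal V=\mathcal W$ and $h=(Sm)^{-1/4}$. By Lemma 8, the cost is at most
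$$C'_d\min\{\iota(Sm)^{1+d/4}/m,\ Smd_x\},$$
which is at most $B$ when $C_d$ is large. The risk is $O(d\iota/(Sm))=\tilde O(1/n+\varrho)$.

For the lower bound, use Lemma 7 with $\mu=0$, $r=1/2$ and $\epsilon^2=\varrho/(C_d\iota^5)$. Risk $\epsilon^2/5$ would imply
$$B+1\ge c\,\iota^{-5}\min\{10^{-d}\epsilon^{-2-d/2}/m,\ d_x\epsilon^{-2}\}>2B,$$
a contradiction. For the term $1/n$, take $\epsilon^2=c/n$. The full data under $w_1$ and $w_2$ then have KL divergence at most $2c$, so no test succeeds with probability $0.9$ under both.

**Part (b).** Constants here may depend on $d,p,\mu$. Put $r_*=(C\iota/(\mu n))^{1/p}$.

Suppose $w^\star$ is known to lie in a ball of radius $r\ge r_*$. Run Algorithm 1 on all the data with $h=c(\mu r^p)^{1/4}$. The risk is at most $\frac\mu2(r/2)^p$, so Assumption 3 halves the radius. Start with $r=\sqrt d$, and make a final call at $r=r_*$, which has risk $O(\iota/n)$.

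The same data may be reused in these $O(\iota)$ calls. To see this, draw all candidates from one fixed $1/n$-net of $\mathcal W$, enlarging each ball by $1/n$. There are then at most $e^{Cd\iota}$ possible balls, and a union bound in Lemma 12 changes only constants.

Each call uses $O(1+r^{-d(p/4-1)})=O(n^{d(1/4-1/p)_+})$ anchors. Alternatively, the clients send their samples once.

For the lower bound, suppose the risk is at most $\Lambda/n$, with $\Lambda$ polylogarithmic. Use Lemma 7 with $\epsilon^2=5\Lambda/n$ and $r=(25\kappa\mu n)^{-1/p}$. The signal condition holds when $N\ge C\Lambda\iota^2$. For $p>4$ we have $K=\tilde\Omega(n^{d(1/4-1/p)})$, which exceeds 2 for large $n$. Now (2) gives the claim. ∎

### C.5 Proof of Theorem 2

**Part (a).** Since $T\ge N^3$, we have $N^2\le T_0\le T$. The failure events of Lemma 8 contribute $O(1)$ to the expected regret. Outside them, Assumption 3 gives $w^\star\in\mathcal V$. Also $h^4\le1/(S2^k)$ for every completed epoch, so the hypothesis of Lemma 9 holds.

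Phase II therefore has regret at most
$$4N+8N\sum_{k\ge2:\ 2^{k-1}\le T}2^ke_k\le C\sqrt{d\iota}\,R_S.$$
In Phase I, client 1 incurs at most $2T_0$. By the same calculation as for Phase II, the others incur at most $CN\sqrt{d\iota T_0}\le C\sqrt{d\iota}\,T_0$ in total.

There are $O(\iota)$ epochs, each with at most $(1+2r_0/h)^d=\tilde O(1+K_S)$ anchors. Lemma 8 gives the stated cost. Each broadcast names a net point with $O(d\iota)$ bits.

**Part (b).** Apply case 2 of Lemma 7 with
$$\epsilon=100/\sqrt{ST},\qquad r=\min\{1/2,(100\kappa\mu R_S)^{-1/p}\}.$$
Then $n\epsilon/100=R_S$, $T\epsilon^2=10^4/S$ and $K\ge c_{d,p}K_S$. The hypotheses of the lemma follow from those of the theorem, and (2) is the stated bound. ∎

### C.6 Proofs of Theorems 4 and 5

**Theorem 4.** Run Algorithm 2 with $S=\lfloor c\mu N/(d\iota)\rfloor\ge1$. Then $r_0^2/h^2\le Cd\iota S/(\mu N)<1/4$, so there is only one anchor. Theorem 2(a) and Lemma 8 give the upper bounds.

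For the lower bound, take $\epsilon=(200d\mu n)^{-1/2}$ and $r=10\sqrt\epsilon$. Then $K=2^d$ and $\kappa\mu r^2n\epsilon=1$. Also $n\epsilon/100\ge\sqrt{n/(d\mu)}/1500$. The conditions on $N$ and $T$ give the remaining hypotheses of Lemma 7, as well as $\epsilon\le\mu/6$. The claimed cost follows from (2).

It remains to check the population loss $L(w)=\|f_w-f_{w^\star}\|_{\mathcal U}^2$. Probes contribute exactly $\mu I$ to its Hessian. By (5), the inputs with $b=0$ contribute a matrix of norm at most $2\epsilon/3+2\epsilon\le\mu/2$. Thus $\frac\mu2I\preceq\nabla^2L\preceq\frac{3\mu}2I$ throughout $\mathcal W$.

Any two Hessians are therefore within a factor of 4, which is LLW's self-concordance condition with constant $1/2$. Their dissipativity condition, $\langle\nabla L(w),w\rangle\ge C_1\|w\|_2^2-C_2$, holds for large $C_2$ because $\mathcal W$ and $\nabla L$ are bounded. ∎

**Theorem 5.** Let $I$ be a set of $2k-2$ context coordinates, read as signs. Put $\chi_I=\prod_{i\in I}\xi_i$ and $v=a+\sum_{i\in I}\xi_i$. Then $a\chi_I$ is an odd function of $v\in\{\pm1,\pm3,\dots,\pm(2k-1)\}$.

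The $k$ functions $t\mapsto\tanh(tv)$, for $v=1,3,\dots,2k-1$, are linearly independent on every interval. Indeed, in a nontrivial combination, the term with the largest $v$ has a complex pole closer to the origin than any other term. We can therefore choose $t_1,\dots,t_k\in(0,1/(4k)]$ so that the matrix $[\tanh(t_jv)]_{j,v}$ is invertible. Hence there are coefficients $\gamma_j$, depending only on $k$, such that
$$a\chi_I=\sum_{j=1}^k\gamma_j\tanh(t_jv).$$

For the logistic function $\sigma$, we have $\tanh t=2\sigma(2t)-1$. So $\epsilon a\chi_I$ is a network of the stated form whenever $\epsilon\le c_k$.

Take $\epsilon=100/\sqrt{Sm}$, and choose $M=\min\{\binom{d_x-1}{2k-2},m\}$ distinct sets $I$. Their parities are pairwise independent uniform signs. Steps 2 and 4 of Appendix C.2 apply, with every evaluation treated as $b=0$ and no probes. Lemma 6 with $\ell=1$ gives $(B+1)\iota\ge c\,\iota^{-3}SM$. ∎
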